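# A stable volume-law phase in translation-invariant tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracting a two-dimensional network built from a single tensor amounts to repeatedly applying a fixed, generally non-unitary, transfer matrix. We prove that this dynamics has a mixed, volume-law phase that needs no randomness, symmetry or hidden unitarity. We construct a nonempty open set of complex tensors with the following properties, on rings whose length $L$ is a large power of two. Up to the superpolynomial time $\exp\exp(c\sqrt{\ln L})$, the maximally mixed state keeps all but an arbitrarily small, prescribed fraction of its entropy. In the same window, random product states have nearly maximal half-chain entanglement at odd multiples of the time $L/2$. For almost every tensor in the set, exponentially many eigenvalues have magnitudes superpolynomially close, in ratio, to the largest. A strong uniform non-unitary field instead gives rapid purification and an area law for the second Rényi entropy, so such networks have purification and entanglement transitions. Our tensors are engineered, have very large bond dimension, and are not close to unitary. They implement a self-simulating automaton that encrypts the remaining qubits on every length scale.

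## I. Introduction

Repeated application of a generic matrix selects its leading eigenvector. A many-body system with a fixed evolution operator can therefore remember an extensive amount of information for a long time only if exponentially many eigenvalues have almost the same magnitude. Unitarity enforces this degeneracy. Without unitarity, one might expect an arbitrarily small local perturbation to lift it.

Wang, Altman and Garratt [1] found that the degeneracy survives, to exponential accuracy, when a global Haar random unitary is combined with non-unitary fields. They asked whether fixed evolution operators with spatial structure have a volume-law phase, and whether increasing the field drives entanglement and purification transitions. They later gave numerical evidence for both in a non-unitary kicked Ising chain [2]. The analytical theories of such phases rely on ingredients that a generic translation-invariant network lacks: averages over independent random gates or tensors [3–5], unitarity in the spatial direction [6], or PT symmetry [7].

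Here we prove that the phase and the transitions exist. We construct a tensor $A_0$ such that every complex tensor close enough to $A_0$ purifies superpolynomially slowly and generates volume-law entanglement, on rings whose length is a large power of two. The result is an existence theorem. It does not cover the kicked Ising chain, and the time scale we obtain is not exponential.

The difficulty is that a perturbation acts at every site and is not constrained by conservation of probability. A small preference for one local pattern over another is amplified exponentially in the spacetime area. Detecting errors is therefore not enough, and the protected information must also be locally invisible.

In $A_0$, most qubits either stay still or move at constant speed. A classical random automaton applies Pauli operators to them and later undoes them, which almost cancels any Pauli error made in between. The automaton also simulates a coarser automaton of the same kind, in secret-shared form so that no local perturbation can read it. The coarser automaton treats the errors that remain, and so on. This hierarchy gives an upper bound on powers of the transfer matrix, with a normalization that is holomorphic in the tensor. Subharmonicity then supplies a matching lower bound.

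Many of the ingredients come from earlier work. Self-simulation is due to Gács [8], and we follow the fixed-point formulation of Durand, Romashchenko and Shen [9], including their use of redundant records to fill holes. Dünnweber, Styliaris and Trivedi [10] used self-simulation for an autonomous quantum memory in two spatial dimensions. Gidney and Bergamaschi [11] obtained a constant-rate memory on a line, using a scheduled circuit and noiseless classical processing. Those works treat physical noise rather than arbitrary complex changes of a tensor.

Our recursion for the error strength follows the pattern of concatenated and postselected fault tolerance [12], and of coarse graining for contour models [13]. The secret-shared computation is the standard protocol of Ref. [14], used against local probes in the spirit of Ref. [15]. The sharing of multilinear expressions comes from Ref. [16], encryption with short keys from Ref. [17], and the use of subharmonicity to bound growth rates from below from Herman [18].

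Section II states the results and the two estimates on which they rest. Sections III–V deduce the statements on purification, eigenvalues and entanglement. Section VI treats strong fields, and Sec. VII discusses what remains open. The appendices construct $A_0$ and prove the two estimates.

## II. Models and time scales

A tensor $A$ has two vertical legs of dimension $d$ and two horizontal legs of dimension $d'$. Joining $L$ copies into a ring gives the transfer matrix $T=T(A)$ on $(\mathbb C^d)^{\otimes L}$. Its eigenvalues, counted with multiplicity, have magnitudes $e^{\rho_\alpha}$ with $\rho_0\ge\rho_1\ge\cdots$. The maximally mixed state evolves into

$$\Psi(t)=\frac{T^t(T^t)^\dagger}{\operatorname{Tr}[T^t(T^t)^\dagger]}.$$

We write $S_2(t)=-\ln\operatorname{Tr}\Psi^2(t)$ and $S_\infty(t)=-\ln\|\Psi(t)\|_{\rm op}$. Every Rényi entropy, including the von Neumann entropy, is at least $S_\infty$.

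Let $\psi=\bigotimes_x\psi_x$, where the $\psi_x$ are independent uniformly random unit vectors in $\mathbb C^d$. For an interval $I$, let $S_2(I,t)$ and $S_\infty(I,t)$ be the entanglement entropies of the normalized state $T^t\psi$. We denote the distance from $t$ to the nearest multiple of $L$ by $\|t\|$.

**Theorem 1.** For every $\delta>0$ there are dimensions $d,d'$, a constant $c>0$, and a nonempty open set $\mathcal U$ of complex tensors with the following properties. Let $L$ be a sufficiently large power of two, and put

$$t_L=\exp\exp\big(c\sqrt{\ln L}\big).$$

(a) For every $A\in\mathcal U$ and $1\le t\le t_L$, we have $T^t\neq0$ and

$$S_\infty(t)\ge(1-\delta)L\ln d .$$

(b) For every $A\in\mathcal U$, $1\le t\le t_L$ and interval $I$ with $|I|\le L/2$, with probability at least $1-e^{-L}$,

$$S_\infty(I,t)\ge\big[\min(|I|,\|t\|)-\delta L\big]\ln d .$$

(c) For Lebesgue almost every $A\in\mathcal U$, once $L$ exceeds a threshold depending on $A$, at least $d^{(1-\delta)L}$ eigenvalues satisfy $\rho_0-\rho_\alpha\le1/t_L$.

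To tune out of this phase, choose $A\in\mathcal U$ with $A_{0000}\ne0$, which is possible because $\mathcal U$ is open. Let $A(h)$ be obtained by applying the non-unitary field $e^{h|0\rangle\langle0|}$ to all four legs.

**Corollary 2.** For small $h$, parts (a) and (b) hold for $A(h)$. For large $h$, we have $S_2(t)\le8Lt\,e^{-2t}$. Moreover, there is a constant $C_1$ such that, for large $h$, large $L$ and $C_1L\le t\le t_L$, each interval has $S_2(I,t)\le C_1$ with probability at least $1-e^{-L}$.

The set $\mathcal U$ is a ball around a reference tensor $A_0$, which depends on a large power of two $\kappa$. Each vertical leg carries a *control register* with $\chi$ basis states, $n$ *static* qubits and $n$ *moving* qubits, where

$$d=\chi4^n,\qquad n=2^\kappa,\qquad \ln\chi=O(\kappa^2).\tag{1}$$

The qubits of the whole ring span a space of dimension $D=4^{nL}$. Let $\mathcal S$ shift the moving qubits one site to the right. An operator $M$ describing $t$ time steps can be expanded in control configurations $\mathbf c$ and Pauli strings $P=X^aZ^{a'}$. We define

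$$M=\sum_{\mathbf c,\mathbf c',P}M(\mathbf c',P|\mathbf c)\,|\mathbf c'\rangle\langle\mathbf c|\otimes\mathcal S^tP,\qquad
\|M\|_*=\max_{\mathbf c}\sum_{\mathbf c',P}|M(\mathbf c',P|\mathbf c)|.\tag{2}$$

The next three sections use only the following two facts about $A_0$.

**Proposition 3.** For every large power of two $L$ there are a configuration $\mathbf c_0$ and arbitrarily large times $t$ such that, for every state $\varphi$ of the qubits,

$$T(A_0)^t\big(|\mathbf c_0\rangle\otimes\varphi\big)=\sum_{\mathbf c}p_t(\mathbf c)\,|\mathbf c\rangle\otimes\mathcal S^tP_t(\mathbf c)\varphi .$$

Here $p_t$ is a probability distribution and each $P_t(\mathbf c)$ is a Pauli string with a sign.

**Proposition 4.** There are $\epsilon,c>0$ and a norm $|\cdot|$ on tensors with the following property. For every large power of two $L$ there is a holomorphic function $F$ on the ball $|A-A_0|<4\epsilon$, with $F(A_0)=0$, such that $\tilde T=e^{-F(A)}T(A)$ obeys

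$$\|\tilde T^t\|_*\le e^{L+\eta t}\quad\text{for all }t\ge1,\qquad \eta=t_L^{-3}.\tag{3}$$

We take $\mathcal U=\{A:|A-A_0|<\epsilon\}$.

## III. Slow purification

Decomposing a vector according to its control configuration and applying the Cauchy–Schwarz inequality gives $\|M\|_{\rm op}\le\chi^{L/2}\|M\|_*$. Hence

$$\|\tilde T^t\|_{\rm op}\le\chi^{L/2}e^{L+\eta t}.\tag{4}$$

Letting $t\to\infty$ shows that $\rho_\alpha-\operatorname{Re}F\le\eta$ for all $\alpha$.

To show that many singular values come close to the bound (4), consider

$$u(A)=\frac1D\sum_{\alpha=0}^{D-1}\rho_\alpha(A)-\operatorname{Re}F(A).$$

The quantity $Du$ is the logarithm of the spectral radius of the $D$th exterior power of $\tilde T$. Vesentini's theorem [19] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Thus $u$ is subharmonic on complex lines.

Proposition 3 gives $\|T(A_0)^t(|\mathbf c_0\rangle\otimes\varphi)\|\ge\chi^{-L/2}\|\varphi\|$. So at least $D$ singular values of $T(A_0)^t$ are at least $\chi^{-L/2}$, for arbitrarily large $t$. By Yamamoto's theorem [20], the $t$th roots of the ordered singular values converge to the ordered eigenvalue magnitudes. Therefore

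$$u(A_0)\ge0,\qquad u(A)\le\eta\quad\text{throughout the ball}.\tag{5}$$

**Lemma 5.** For every $A\in\mathcal U$ and $1\le t\le t_L$, the Hilbert–Schmidt norm satisfies $\|\tilde T^t\|_{\rm HS}\ge\sqrt D/4$.

*Proof.* Put $A_z=A_0+z(A-A_0)$ for $|z|<4$, and let $U(r)$ be the maximum of $u(A_z)$ over $|z-1|\le r$. By Eq. (5), $U(1)\ge0$ and $U(2)\le\eta$. The three-circles theorem for subharmonic functions says that $U$ is convex in $\ln r$. It follows that $U(r)\ge-\eta\log_2(1/r)$ for $r<1$.

We can therefore choose $z$ with $|z-1|\le d^{-2L}$ and $u(A_z)\ge-2\eta L\log_2d$. The squared Hilbert–Schmidt norm of a matrix is at least the sum of its squared eigenvalue magnitudes. The inequality between arithmetic and geometric means gives, for large $L$,

$$\|\tilde T(A_z)^t\|_{\rm HS}\ge\sqrt D\,e^{tu(A_z)}\ge\sqrt D/2 .$$

By Eq. (4), the holomorphic function $z\mapsto\tilde T(A_z)^t$ has Hilbert–Schmidt norm at most $d^{2L}$ on $|z|<4$. By Cauchy's estimate, its values at $1$ and at the chosen point differ by at most $1$. ∎

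Combining the lemma with Eq. (4), we obtain

$$S_\infty(t)=\ln\frac{\|\tilde T^t\|_{\rm HS}^2}{\|\tilde T^t\|_{\rm op}^2}\ge L\ln d-2L\ln\chi-O(L),$$

with an absolute implied constant. By Eq. (1), the last two terms are smaller in magnitude than $\delta L\ln d$ when $\kappa$ is large. This proves Theorem 1(a).

## IV. Radial eigenvalue statistics

The ball $\mathcal U$ is invariant under multiplication of $A-A_0$ by a phase. The sub-mean-value inequality and Eq. (5) then show that the nonnegative function $\eta-u$ has average at most $\eta$ over $\mathcal U$. It exceeds $\sqrt\eta$ on a fraction at most $\sqrt\eta$ of the ball.

These fractions are summable over the powers of two. By the Borel–Cantelli lemma, almost every $A$ has $\eta-u(A)\le\sqrt\eta$ for all large $L$.

Now $\eta-u$ is the mean of the $D$ nonnegative numbers $\eta+\operatorname{Re}F-\rho_\alpha$. At least half of them are therefore at most $2\sqrt\eta$, and for these $\rho_0-\rho_\alpha\le2\sqrt\eta\le1/t_L$. Since $D/2\ge d^{(1-\delta)L}$, this proves Theorem 1(c).

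## V. Entanglement growth

Write $\psi_x=\sum_{\mathbf c_x}|\mathbf c_x\rangle\otimes\psi_{x,\mathbf c_x}$, and regard each $\psi_{x,\mathbf c_x}$ as a $2^n\times2^n$ matrix connecting static and moving qubits. Then

$$\sum_{\mathbf c_x}\|\psi_{x,\mathbf c_x}\|_{\rm HS}\le\sqrt\chi,\qquad
\mathbb E\sum_{\mathbf c_x}\|\psi_{x,\mathbf c_x}\|_{\rm op}\le4\sqrt\chi\,2^{-n/2}.$$

The first bound is the Cauchy–Schwarz inequality. For the second, write $\psi_x$ as a standard complex Gaussian vector divided by its length. The length is independent of $\psi_x$ and has mean at least $\sqrt{d/2}$. The real and imaginary parts are then controlled by the bound $2\sqrt N$ on the mean operator norm of a real standard Gaussian $N\times N$ matrix [21].

After the shift $\mathcal S^t$, exactly $N_I=2\min(|I|,\|t\|)$ of the original sites have their static and moving qubits on opposite sides of the cut. Pauli strings do not change Schmidt coefficients. For each term of Eq. (2) applied to $\psi$, the largest Schmidt coefficient is thus a product of $N_I$ operator norms and $L-N_I$ Hilbert–Schmidt norms. By the triangle inequality and Eq. (3), the largest Schmidt coefficient $s_{\max}$ of $\tilde T^t\psi$ satisfies

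$$\mathbb E\,s_{\max}\le e^{L+1}(4\sqrt\chi)^L\,2^{-nN_I/2}.\tag{6}$$

We also need a lower bound on the norm of the state. For a positive semidefinite $H\neq0$ on $\mathbb C^d$, convexity of $x^{-1/2}$ gives

$$\mathbb E\langle\psi_x|H|\psi_x\rangle^{-1/2}\le(\operatorname{Tr}H)^{-1/2}\,\mathbb E|\langle0|\psi_x\rangle|^{-1}\le2\sqrt{d/\operatorname{Tr}H}.$$

Here we used $\mathbb E|\langle0|\psi_x\rangle|^{-1}=\sqrt\pi\,\Gamma(d)/\Gamma(d-\tfrac12)$. Applying this one site at a time gives, for any $M\ne0$,

$$\mathbb E\|M\psi\|^{-1}\le2^Ld^{L/2}/\|M\|_{\rm HS}.\tag{7}$$

For $M=\tilde T^t$, Lemma 5 bounds the right side by $4(2\sqrt\chi)^L$. Markov's inequality applied to Eqs. (6) and (7) shows that, with probability at least $1-e^{-L}$,

$$S_\infty(I,t)=2\ln\frac{\|\tilde T^t\psi\|}{s_{\max}}\ge nN_I\ln2-2L\ln\chi-O(L).$$

Together with Eq. (1), this proves Theorem 1(b).

## VI. Strong fields

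The first statement of Corollary 2 holds because $\mathcal U$ is open. For large $h$, normalize $A(h)_{0000}=1$, so that all other entries are small. A closed network of such tensors and their conjugates is then a gas of polymers. A polymer is a connected set of bonds with nonzero labels, and its weight is exponentially small in its number of vertices.

The Kotecký–Preiss theorem [22] applies once $h$ is large. It expresses the logarithm of the network as an absolutely convergent sum over clusters of polymers. The clusters that contain a given vertex and cover at least $m$ vertices contribute at most $e^{-m}$ in absolute value.

The quantity $Z_1=\operatorname{Tr}[T^t(T^t)^\dagger]$ is a network on an $L\times2t$ torus, and $Z_2=\operatorname{Tr}[(T^t(T^t)^\dagger)^2]$ is its double cover. Clusters on fewer than $2t$ vertices occur exactly twice as often in the cover, so they cancel in $S_2=2\ln Z_1-\ln Z_2$. The remaining clusters contribute at most $8Lt\,e^{-2t}$.

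The purity of the restriction of $\Psi(t)$ to $I$ is given in the same way by a double cover branched at the two ends of $I$. A cluster cancels if its size is smaller than both $L/2$ and its distance from the branch points. The other clusters contribute $O(1)+O(Lte^{-L/2})$. This purity is therefore bounded below by a constant for $L\le t\le t_L$.

Finally, $T^t$ differs from a rank-one operator by at most $\sqrt{S_2(t)}\,\|T^t\|_{\rm HS}$. Equation (7) gives $\|T^t\psi\|\ge(2e\sqrt d)^{-L}\|T^t\|_{\rm HS}$ with probability at least $1-e^{-L}$. For $t\ge C_1L$, the normalized state $T^t\psi$ is then within $o(1)$ of $\Psi(t)$ in trace norm. Its purity on $I$ is also bounded below, which proves Corollary 2.

## VII. Discussion

We have shown that slow purification and volume-law entanglement can survive every sufficiently small translation-invariant change of a local tensor. The nearly degenerate leading eigenvalue magnitudes that Refs. [1, 2] associate with this behavior accompany it at almost every point of our phase.

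There is a direct consequence for contraction. A periodic matrix product state of bond dimension $\chi'$ has Schmidt rank at most $\chi'^2$. Its squared overlap with the normalized row state is thus at most $\chi'^2e^{-S_\infty(I,t)}$. Following the row state of a random product boundary up to $t=L/2$, with constant fidelity, requires exponential bond dimension everywhere in $\mathcal U$. This is a statement about one method, and we claim no lower bound for other algorithms.

Our mechanism is error suppression rather than chaos. The protected qubits move freely, which is why the entanglement bound vanishes near multiples of $L$. We have proved nothing about azimuthal level repulsion or about the entanglement of individual eigenvectors. It remains open whether the purification time can be exponential on an open set of tensors while the entropy stays extensive, and whether a volume-law phase surrounds a generic unitary circuit.

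## Appendix A: Construction of the reference tensor

### 1. Levels and instructions

Four constants are chosen in order: $C_0$ and $b$ in Appendix B, then the integer $C$ in Sec. A.4, and finally $\kappa$. Implied constants in the appendices are independent of all four unless stated otherwise. For $k\ge0$, set

$$\kappa_k=2^k\kappa,\quad q_k=2^{\kappa_k},\quad B_k=\kappa_k^C,\quad \ell_k=\prod_{j<k}B_j,\quad\tau_k=2^k\ell_k,\quad2^{m_k}=n\ell_k .$$

As $\kappa\to\infty$, we have $\ln\tau_{k+1}=o(\kappa_k)$ uniformly in $k$. For large $\kappa$ we also have $m_k\le\kappa_k$. Let $\mathbb F_k$ be the field with $q_k$ elements. We use an explicit tower $\mathbb F_{k+1}=\mathbb F_k(\xi)$ of quadratic extensions [23], in which arithmetic takes time polynomial in $\kappa_k$.

A site $(x,t)$ of *level $k$* is placed at the physical point $(\ell_kx,\tau_kt)$, up to a common translation. Distances are always physical distances in the maximum norm. The *parents* of the site are $(x',t-1)$ with $|x'-x|\le r_k=2^k+1$.

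The site acts on two *blocks* of $2^{m_k}$ qubits: the static block numbered $x$ and the moving block numbered $x-2^kt$. Block $X$ of level $k+1$ is the union of the level-$k$ blocks $B_kX+l$, with $0\le l<B_k$. One step at level $k+1$ lasts $2B_k$ steps at level $k$.

A *rule* reads the states of the parents and a uniformly random *coin*. It either rejects, which gives weight zero, or outputs a state. The state includes the coin and determines an operator on the two blocks. States are strings of fixed length, and ill-formed parents cause rejection. An assignment of states is *valid* at a site if that site's state is a possible output for its parents.

For a finite field $\mathbb F$ of characteristic two and $u\in\mathbb F^{m+1}$, define a string of $2^m$ bits by

$$\pi(u)_j=\operatorname{tr}\Big(u_0\prod_{i=1}^mu_i^{j_i}\Big),\qquad j\in\{0,1\}^m,$$

where $\operatorname{tr}$ is the trace to the field with two elements. An *instruction* is an operator of one of three types:

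$$X[u]=X^{\pi(u)},\qquad Z[u]=Z^{\pi(u)},\qquad \mathbb I[u]=(-1)^{\operatorname{tr}u_0}.$$

A *key* is a pair $y=(u,v)$, and its *pad* is $G(y)=X[u]Z[v]$. We need four facts.

**(I1) Commutation signs are easy to compute.** Expanding both traces as sums of Frobenius powers gives

$$\pi(u)\cdot\pi(v)=\sum_{e,e'}u_0^{2^e}v_0^{2^{e'}}\prod_{i=1}^m\big(1+u_i^{2^e}v_i^{2^{e'}}\big).$$

**(I2) Pads have small bias.** For a Pauli string $P\ne1$, the commutation sign of $P$ with $G(y)$ has mean between $0$ and $m/|\mathbb F|$ over a uniform key. To see this, note that for a nonzero bit string $a$ we have $a\cdot\pi(u)=\operatorname{tr}[u_0Q(u_1,\dots,u_m)]$, with $Q$ a nonzero multilinear polynomial. The mean of $(-1)^{a\cdot\pi(u)}$ is the probability that $Q$ vanishes. This is at most $m/|\mathbb F|$ by the Schwartz–Zippel lemma.

**(I3) The field can be reduced.** Let $m=m_{k+1}$. An instruction over $\mathbb F_{k+1}$ is a product of $m+2$ instructions of the same type over $\mathbb F_k$. Write $u_i=a_i+a_i'\xi$ with $a_i,a_i'\in\mathbb F_k$. Each product in $\pi(u)$ is a polynomial in $\xi$ of degree at most $m+1$. It is therefore a fixed linear combination of its values at $m+2$ points of $\mathbb F_k$. The relative trace sends the coefficients of this combination into $\mathbb F_k$, where they are absorbed into the zeroth coordinates.

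For the last fact, put $\theta=\kappa_k^3$ and $\nu=\kappa_k^5$. Assign distinct nonzero points $\alpha_i\in\mathbb F_k$ to *parties* $i=1,\dots,\nu$. A *sharing* of $a\in\mathbb F_k$ gives party $i$ the share $f(\alpha_i)$, where $f$ is a polynomial with $\deg f\le\theta$ and $f(0)=a$. There are nonzero constants $\gamma_i$ such that $f(0)=\sum_i\gamma_if(\alpha_i)$ whenever $\deg f<\nu$.

**(I4) Shared instructions can be executed locally.** Suppose that each coordinate of $u\in\mathbb F_k^{m+1}$ is shared. Since $(m+1)\theta<\nu$, the instruction is a product of $\nu$ instructions of the same type. The $i$th uses the shares of party $i$, with the zeroth multiplied by $\gamma_i$. Each factor is in turn a product of instructions on the $B_k$ blocks of level $k$, since fixing the high bits of $j$ only rescales the zeroth coordinate. A sign instruction is applied on the first block only.

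### 2. Three rules

We define rules $\mathsf R_k$ of level $k$. Their coins lie in $\mathbb F_k$, and each state specifies one instruction over $\mathbb F_k$ for each of its two blocks. The rule $\mathsf R_k$ is obtained from $\mathsf R_{k+1}$ in three steps.

**Padding.** The rule $\mathsf P_k$, of level $k+1$, runs $\mathsf R_{k+1}$ and also draws a fresh key $y$ over $\mathbb F_{k+1}$ for each block. Let $O$ be the instruction of $\mathsf R_{k+1}$ on that block, and let $y^-$ be the key drawn for the same block one step earlier. In place of $O$, the rule applies

$$G(y)\,O\,G(y^-)^{-1}.\tag{A1}$$

The pads cancel between consecutive steps.

The new state consists of the state of $\mathsf R_{k+1}$, the keys, and a *program* for (A1) on each block. Programs stored in parents are ignored. In order of execution, a program contains:

1. two instructions that apply $G(y)$;
2. three instructions, one of each type, that together apply $O$;
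3. two instructions that apply $G(y^-)^{-1}$;
4. a sign instruction, computed with (I1), that corrects for this ordering.

The new pad thus goes on before the old one comes off. Each instruction is expanded using (I3), which gives a list over $\mathbb F_k$ whose length and types are fixed. We write the states and coins of $\mathsf P_k$ as strings over $\mathbb F_k$ and call them *logical*.

**Masking.** The rule $\mathsf M_k$ has level $k$. Write $B=B_k$. A state contains a coin, a *mode* $p\in\{1,2,4,\dots,B\}$, a clock modulo $2B$, and some *tracks* holding field elements. In the *working mode* $p=B$ it also contains an address modulo $B$.

The rule rejects unless all parents have the same mode and clock and, in working mode, consecutive addresses. It copies the mode and address of the middle parent and advances the clock.

The modes $p<B$ are *loop modes*, which end the hierarchy on a finite ring. When the clock becomes zero, each site writes its coin on two tracks. One track stays still and the other moves right by one site per step. At clock $p$, the rule rejects unless they agree. Nothing is applied to the qubits. On a ring of $p$ sites this test always passes.

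In working mode, each site $(X,Y)$ of level $k+1$ is simulated by a *gadget*, which starts at time $2BY$ and runs for one period of $2B$ steps. Fix an arithmetic circuit over $\mathbb F_k$ for $\mathsf P_k$, with sum, product, constant and coin gates. It has a separate output gate for each symbol of the new state, and one for a flag that is zero exactly on acceptance.

The gadget receives sharings of the states of its parents and treats every gate as follows [14].

1. Party $i$ applies the gate to its own shares, obtaining $a_i$. For a coin gate it draws $a_i$ uniformly.
2. Party $i$ distributes a uniformly random sharing of $a_i$.
3. Each party adds the shares it received, with weights $\gamma_i$.

The result is a sharing of $\sum_i\gamma_ia_i$, which is the correct gate value because $2\theta<\nu$. At the end, the flag is reconstructed, and the rule rejects if it is nonzero. Each party also assembles its shares of each instruction of the programs into one vector, called a *carrier*.

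Write this protocol as a sequence of $N$ registers. Each register is a coin, a constant, or a function of at most two earlier or incoming registers, and holds at most $m_{k+1}+1$ field elements. It is owned by the party that computes it. The only exceptions are the partial sums that reconstruct the flag, which we call *public*.

The registers occupy the sites $BX-N,\dots,BX-1$. The incoming sharings lie at the same sites, on $2r_{k+1}+1$ mail tracks. In the first $t_1=O(N^2)$ steps the registers are computed in turn, with operands carried one at a time on auxiliary tracks. Then two things happen in parallel.

- The mail tracks are overwritten with copies of the output sharings. The copies move by $jB$ sites, for $|j|\le r_{k+1}$, and wait there for the next period.
- The carriers are released on two further tracks, at speed $1$ for the static program and $2^k+1$ for the moving program. They start from consecutive sites, arranged so that they meet the qubits in program order. Each carrier passes one level-$k$ block per step and acts, according to (I4), on the $B$ blocks belonging to its gadget.

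The $i$th carrier acts on block $l$ at clock time

$$t_2+i+l,\tag{A2}$$

where $t_2\le N+r_kt_1$ depends only on whether the block is static or moving. Since $r_{k+1}=2r_k-1$, both tasks finish within the period if $B\ge2N+r_k(t_1+1)$. Unused track entries are set to zero. There are $O(2^k)$ tracks, and the address and clock determine the owner of every entry.

**Recording.** The *cone* of a level-$k$ site consists of the site and its ancestors over $b$ generations. A state of $\mathsf R_k$ is a *record*, which assigns a state of $\mathsf M_k$ to each site of the cone. The entry for the site itself is the *top entry*.

The rule $\mathsf R_k$ checks that the records of the parents agree where they overlap. It applies $\mathsf M_k$ to their top entries to get the new top entry, and copies the other entries from the parents. It rejects if $\mathsf M_k$ rejects, if the records disagree, or if the new record is invalid for $\mathsf M_k$ at some site of depth less than $b$. Its instructions are those of its top entry.

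### 3. Properties of a gadget

**Lemma A1.** Consider a gadget that receives sharings from its parents and evolves under $\mathsf M_k$.

(i) Its logical coins are uniform, and are fixed functions of its own coins. It rejects exactly when $\mathsf P_k$ does. Otherwise it applies (A1) and outputs sharings of the new state which, given the logical coins, are independent and uniform.

(ii) Fix a set $J$ of $\theta$ parties. For given incoming sharings, the coins of the gadget are in bijection with pairs (logical coins, $\mathcal V$), where $\mathcal V$ ranges over a fixed vector space. The shares that $J$ holds of all gate values are coordinates of $\mathcal V$. The registers owned by $J$ are fixed functions of $\mathcal V$ and the incoming shares of $J$. On acceptance, the public registers are fixed functions of $\mathcal V$.

*Proof.* For (ii), change variables one gate at a time. For each $i\notin J$, replace the $\theta$ random coefficients of the polynomial distributed by party $i$ with the $\theta$ shares it sends to $J$. Given $a_i$, this is a bijection.

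Now fix $i_0\notin J$. Since $\gamma_{i_0}\ne0$, we may further replace the shares sent by $i_0$ with the shares of the gate value that $J$ obtains. At a coin gate, we also replace $a_{i_0}$ with the logical coin $\sum_i\gamma_ia_i$. Let $\mathcal V$ consist of all the resulting variables other than the logical coins, including any unused coins.

Every message received by $J$ and every coin of $J$ is a function of $\mathcal V$, which gives the claim about its registers. A sharing is determined by its value and any $\theta$ shares. On acceptance the flag is zero, so $\mathcal V$ determines its sharing and hence the public registers.

Part (i) follows from this bijection, the correctness of each gate, and (I4). ∎

### 4. Self-reference

The definition of $\mathsf R_k$ uses a circuit for $\mathsf P_k$, which refers to $\mathsf R_{k+1}$. We close this definition as in Ref. [9]. A single Turing machine evaluates $\mathsf P_k$, given $k$, the constants of the construction, the parents and the coins. The circuit is the tableau of its first $\kappa_k^{C'}$ steps. Bits are extracted from field elements by traces, and are recombined linearly at the end.

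The tableau is periodic. Given the text of the machine and the number of a gate or register, its operation, operands and owner can be computed in time polynomial in $\kappa_k$ and the length of that number. The same holds for the action of a site with given address and clock.

To evaluate $\mathsf P_k$, the machine needs polynomially many such lookups at level $k+1$, together with field arithmetic. It never evaluates the circuit of the next level. By Kleene's recursion theorem it can use its own text, with polynomial overhead.

Its running time is thus bounded by a fixed power of $\kappa_k$, provided that $b$, $C\log_2\kappa_k$ and $C'\log_2\kappa_k$ are at most $\kappa_k$. Choose $C'$ larger than this power. Then $N$ is bounded by another fixed power of $\kappa_k$, and we choose $C$ so that the schedule fits in the period. All the conditions hold once $\kappa$ is large. A state of $\mathsf R_0$ has $O(b^2\kappa^2)$ bits, which gives Eq. (1).

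### 5. The tensor

The control register on a vertical leg holds a state of $\mathsf R_0$. Since $r_0=2$, each horizontal bond carries copies of the incoming control states of the two sites to its left and the two to its right. It also carries $n$ moving qubits, so $d'=\chi^42^n$.

The tensor $A_0$ enforces the copying of control states. It routes moving qubits from below to the right, and from the left upward. It then applies $\mathsf R_0$, with weight $1/q_0$ for each accepted coin, and applies the resulting instructions to the qubits that leave upward.

*Proof of Proposition 3.* Write $L=p\ell_K$, with $p<B_K$ a power of two. On the ring of $p$ sites at level $K$, the loop mode $p$ has a valid history for all positive and negative times. By Lemma A1, it lifts successively to valid histories at levels $K-1,\dots,0$, all in working mode.

Let $\mathbf c_0$ be a physical row at the end of a step of level $K$. Starting from $\mathbf c_0$, no choice of coins causes rejection, because none does at level $K$.

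If $t$ is a multiple of $\tau_K$, then Eq. (A1) shows that the total operator at level $k$ is the total operator at level $k+1$, multiplied by the final pads on the left and the inverse initial pads on the right. At level $K$ it is the identity. The keys of all the final pads can be decoded from the final row, so that row determines the operator. ∎

## Appendix B: Isolated perturbations

### 1. Insertions

Let $\Lambda=\mathbb Z_L\times\{0,\dots,t-1\}$, and let $\partial$ be its complement in the infinite cylinder. A *history* $\sigma$ assigns a control state to each site of $\Lambda$ and of row $-1$. It also assigns to each site of $\Lambda$ a Pauli string on its two blocks. The operator $\mathsf O(\sigma)$ is $|\mathbf c'\rangle\langle\mathbf c|\otimes\mathcal S^tP$, where $\mathbf c,\mathbf c'$ are the first and last rows and $P$ is the time-ordered product of the strings.

The *ideal weight* $W_z(\sigma)$ is zero unless the state at $z$ is valid and the string at $z$ is that of its instructions. In that case it is $\pm1/q_0$, with the sign of the instructions. For fixed parents, the sum of $|W_z|$ over the variables at $z$ is at most one.

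An *insertion* is a function $\Phi(\sigma)$ together with a set $\Sigma$ of sites whose ideal weights it replaces. Its value is

$$[\Phi]=\sum_\sigma\Phi(\sigma)\prod_{z\in\Lambda\setminus\Sigma}W_z(\sigma)\;\mathsf O(\sigma).$$

In particular $[1]=T(A_0)^t$. An ordinary function of the history is an insertion with $\Sigma=\emptyset$. The *support* consists of $\Sigma$, its parents, and the sites on which $\Phi$ depends. Insertions with disjoint sets $\Sigma$ can be multiplied. We may enlarge $\Sigma$ by absorbing ideal weights into $\Phi$, and in this way any two insertions can be added.

To define $\|\Phi\|$, start from $|\Phi(\sigma)|$ and eliminate the rows from last to first. In each row, first maximize over the variables at sites outside $\Sigma$, and then sum over those at sites in $\Sigma$.

This gives a norm, and $\|\Phi\Phi'\|\le\|\Phi\|\|\Phi'\|$ for disjoint $\Sigma,\Sigma'$. The latter follows by applying, in each row, the inequality

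$$\sum_{\Sigma\cup\Sigma'}\max_{\rm rest}ff'\le\Big(\sum_\Sigma\max_{\Sigma^c}f\Big)\Big(\sum_{\Sigma'}\max_{\Sigma'^c}f'\Big)$$

for nonnegative $f,f'$. Absorbing an ideal weight therefore does not increase the norm. Absorbing all of them gives

$$\|[\Phi]\|_*\le\|\Phi\|.\tag{B1}$$

### 2. Local phase

Fix $k$, and put

$$R=R_k=C_0\tau_{k+1},\qquad\varrho_k=11C_0\tau_k .$$

Assume that $L\ge100R$ and that $z$ is farther than $10R$ from $\partial$. For insertions supported within distance $R$ of $z$, write $\phi\simeq\phi'$ if $[\Phi\phi]=[\Phi\phi']$ for every $\Phi$ whose support is farther than $2R$ from $z$.

Where a history is valid for $\mathsf R_j$, its top entries are valid for $\mathsf M_j$. On a connected region the mode is then constant, and the clock and address follow the position up to a constant shift. In working mode, the gadget outputs decode to a valid history of $\mathsf R_{j+1}$, apart from a margin of width $O(\tau_{j+1})$.

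A valid physical history within distance $O(\tau_k)$ of $z$ therefore determines whether levels $0,\dots,k$ are all in working mode. If they are, it determines the position of $z$ in its cell of level $k+1$. We call this position the *phase*,

$$s(z)\in\Gamma=\mathbb Z_{\ell_{k+1}}\times\mathbb Z_{\tau_{k+1}}.$$

In all other cases we put $s(z)=*$. In the interior of a connected valid region, either $s$ is identically $*$, or $s(z+e)=s(z)+e$.

**Lemma B1.** Let $Q$ be the box of radius $3\tau_{k+1}$ around a site $z'$. The insertion $\mathbf 1[s(z')=*]\prod_{z''\in Q}W_{z''}$, with $\Sigma=Q$, has norm at most $q_k^{-2}$.

*Proof.* In a contributing history, some lowest level $j\le k$ is in loop mode. There are at most $(k+1)\tau_{k+1}^3\le q_k$ choices for $j$, its mode, and the shifts of all clocks and addresses up to level $j$. Fix one choice.

By Lemma A1(i), the level-$j$ coins are fixed functions of the physical coins, and are independent and uniform. The box contains a complete loop test at $\tau_{k+1}/\ell_j\ge2^{k+1}B_k$ consecutive sites. These tests impose linearly independent equalities between coins. They all hold with probability at most $2^{-\kappa2^{k+1}B_k}=q_k^{-2B_k}$.

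Whatever the parents of a site are, summing against the modulus of its ideal weight is bounded by averaging over its coin. The norm for this choice is thus at most the probability just found. Summing over the choices proves the lemma. ∎

### 3. Reduction to a scalar

**Lemma B2.** Let $\phi$ be supported within distance $\varrho_k$ of $z$. There are numbers $w_s$, for $s\in\Gamma$, and an insertion $\phi'$ supported within distance $R$ of $z$, such that

$$\phi\simeq w_{s(z)}+\phi',\qquad|w_s|\le\|\phi\|,\qquad\|\phi'\|\le3\kappa_kq_k^{-2}\|\phi\|,$$

where $w_*=0$. Both $w_s$ and $\phi'$ depend linearly on $\phi$, in a way that commutes with translations and does not depend on $t$.

*Proof.* Contributing histories are valid on the annulus between radii $\varrho_k$ and $2R$. Let $z'=z+(10\tau_{k+1},0)$, and put $\mathbf 1_s=\mathbf 1[s(z')=s+z'-z]$. Lemma B1 bounds the norm of $\phi\,\mathbf 1[s(z')=*]$ by $q_k^{-2}\|\phi\|$, and we include this term in $\phi'$.

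It remains to treat $\phi\mathbf 1_s$ for fixed $s$. On the annulus, this fixes the modes, clocks and addresses at all levels up to $k$.

*Step 1: passing to level $k$.* A *defect* of level $j$ is a box $H$ in which the weights and instructions of $\mathsf R_j$ are replaced by a linear combination of Pauli strings on the blocks crossing $H$. The coefficients may depend on the states in $H$ and on their parents. Each block crosses $H$ during a single time interval, so this operator has a definite place in the time-ordered product.

The insertion $\phi$ gives a defect of level $0$. We regard everything beyond the annulus, including $\Phi$, as one *outer factor*. For $j<k$, we pass from level $j$ to level $j+1$ by three partial summations.

First, at distance more than $O(b\tau_j)\le\tau_{j+1}$ from both rims of the annulus, each record is simply the list of top entries on its cone. There we replace $\mathsf R_j$ with $\mathsf M_j$. The records nearer to a rim are summed into the defect or the outer factor.

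Second, call a gadget *free* if it, and every gadget within three parent or child steps of it, avoids the sites on which those two factors depend. By Lemma A1(i), summing over the coins of a free gadget and its children leaves the weight and operator of $\mathsf P_j$ at its site. Its output sharing sums to one, because the children depend only on the shared value.

Third, the keys of a free gadget enter only its own state and the programs of its children. Their pads cancel by Eq. (A1), so the sum over these keys also gives one.

What remains at a free gadget is the weight and operator of $\mathsf R_{j+1}$. All other factors lie within distance $O(\tau_{j+1})$ of a rim. Summing those near the inner rim over their remaining variables gives a defect of level $j+1$. Sites inside it that have no decoded state are given a fixed default state. The factors near the outer rim give a new outer factor.

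The new defect depends only on the old defect and $s$, and the new outer factor only on the old outer factor and $s$. If there is no defect, the same procedure gives no defect and the same outer factor.

The procedure sends each history to a history of the next level, with a Pauli string for the defect, and adds weights with signs. This map is local and does not depend on $\phi$. Multiplying by a function of the image is therefore the same as multiplying by the corresponding function of the physical history.

After $k$ repetitions, the defect $H$ has radius $\varrho_k+O(\tau_k)\le h_0\tau_k$, for an integer $h_0=11C_0+O(1)$. We fix $b=100h_0$.

*Step 2: filling the hole.* Let $\sigma$ be a history of $\mathsf R_k$ that is valid outside $H$. Let $z^*$ be a level-$k$ site $b/2$ steps above the center of $H$, and let $H'$ be the concentric box of radius $3h_0\tau_k$. This box lies deep inside the cone of $z^*$.

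Every site of that cone outside $H'$ has a directed path to $z^*$ that avoids $H$. To see this, take the two paths that move left or right at full speed until they reach a side of the cone, and then follow that side. The sides miss $H$. If both paths meet $H$, after $e$ and $e'$ steps, then $e+e'\le2h_0$, because a full step covers a distance between $\tau_k$ and $2\tau_k$. The starting site then lies in $H'$.

Entries of records are copied along these paths. Hence the record at $z^*$ agrees with the top entries of $\sigma$ outside $H'$. Define $\hat\sigma$ by this record on the cone of $z^*$, and by the top entries elsewhere.

The history $\hat\sigma$ is valid for $\mathsf M_k$, including inside $H$. At sites of the cone of depth less than $b$, this holds because the record is valid. Every other site lies outside $H'$ together with its parents, and is valid because $\sigma$ is. The records of $\hat\sigma$ coincide with $\sigma$ at each site whose cone misses $H'$. In particular, they coincide outside the box $H^+$ of radius $3b\tau_k$.

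The operators of $\sigma$ and $\hat\sigma$ thus differ by a sign and a Pauli string $P$, inserted where the blocks leave $H^+$. Collect the histories that give the same pair $(\hat\sigma,P)$. The sum becomes the ideal sum over valid histories of $\mathsf M_k$, with the additional factor

$$\sum_Pg_P(V)\,P.\tag{B2}$$

Here $V$ is the restriction of $\hat\sigma$ to a window of radius $O(b\tau_k)$, and the functions $g_P$ are linear in $\phi$.

*Step 3: the term $P=1$.* The window contains $O(b^24^k)\le\theta$ track entries. Choose a set $J$ of $\theta$ parties that contains all their owners. In each gadget within a large constant multiple of $\tau_{k+1}$ from $z$, use the variables of Lemma A1(ii).

Then $V$ is a function of the variables $\mathcal V$ of the gadgets that meet the window and of their parents. At fixed logical coins, these variables affect neither acceptance, nor the ideal operator, nor the outer factor. Averaging over them replaces $g_1(V)$ with a number $w_s$. In terms of physical histories,

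$$\phi\,\mathbf 1_s\,\mathbf 1[P=1]\simeq w_s\mathbf 1_s\simeq w_s\mathbf 1[s(z)=s].\tag{B3}$$

To bound $w_s$, use the initial row $\mathbf c_0$ and a large time from Proposition 3. Since $L>\ell_{k+1}$, levels $0,\dots,k$ of that evolution are in working mode. We can therefore place $z$ so that $s(z)=s$. The coefficients in column $\mathbf c_0$ of the value of the right side of (B3) have absolute sum $|w_s|$. For the left side, this sum is at most $\|\phi\|$ by Eq. (B1).

*Step 4: the terms $P\ne1$.* Choose, by a fixed convention relative to $z$, a block of level $k+1$ on which $P$ is nontrivial. Measure time on its $l$th sub-block by $t-l$, in steps of level $k$. By Eq. (A2), each carrier then acts on all sub-blocks simultaneously.

Each key of this block covers a time interval, which runs from the last carrier that applies its pad to the first carrier that removes it. Consecutive intervals overlap for more than $\nu$ steps, because the instructions for $O$ lie between application and removal. The times at which the factors of $P$ are inserted differ by only $O(b2^k)<\nu$. So there is a key $y$ whose pad is completely applied before $P$ and completely removed after it.

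Let $\omega=\pm1$ be the commutation sign of $P$ with $G(y)$, and let $\beta$ be its mean over $y$. By (I2), $0\le\beta\le2\kappa_kq_k^{-2}$.

Commute $P$ forward to the end of a period, going past the removal of $y$ on the chosen block. That removal contributes the sign $\omega$. Sign instructions contribute nothing. The values of all the other instructions that $P$ passes do not involve $y$. Some of them are only partly executed, but their sharings are determined by their values and the variables $\mathcal V$.

The total sign is therefore $\omega$ times a factor that is independent of $y$, when the variables $\mathcal V$ and all other logical coins are fixed. The same independence holds for $g_P(V)$, for acceptance and for the outer factor. It also holds for the remaining operator, in which the two copies of the pad now cancel.

Since $\omega$ and $\beta\omega^2$ have the same mean, multiplying this term by $\beta\omega$ leaves the sum unchanged. Put $f_s=\mathbf 1[P\ne1]\beta\omega$. By Steps 1 and 2, this is a function of the physical history within distance $O(\tau_{k+1})$ of $z$. We set it to zero where decoding fails. We have shown that

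$$\phi\,\mathbf 1_s\,\mathbf 1[P\ne1]\simeq\phi\,\mathbf 1_sf_s .$$

The indicators $\mathbf 1_s$ are disjoint, so $\phi\sum_s\mathbf 1_sf_s$ has norm at most $2\kappa_kq_k^{-2}\|\phi\|$. Adding the loop term gives $\phi'$.

Every step used a neighborhood of $z$ of radius $O(\tau_{k+1})$ and removed a margin $O(\tau_{k+1})$ from the outer rim. These constants do not depend on $b$, since $B_j\gg b$ for large $\kappa$. A sufficiently large absolute constant $C_0$ therefore suffices. ∎

## Appendix C: Renormalization

### 1. Expansions

An *expansion of level $k$* consists of insertions $\Phi(\Omega)$ for $\Omega\subset\Lambda$, and bulk insertions $\phi(X)$ for finite subsets $X$ of the infinite cylinder. We require three properties.

1. **Support.** The insertion $\phi(X)$ is supported within distance $\varrho_k$ of $X$, and $\Phi(\Omega)$ within distance $\varrho_k$ of $\Omega\cup\partial$. The bulk insertions are translation covariant and independent of $t$, with $\phi(\emptyset)=1$.
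2. **Factorization.** We have $\Phi(\Omega\cup X)=\Phi(\Omega)\phi(X)$ if $X$ is farther than $10\varrho_k$ from $\Omega\cup\partial$. Likewise, $\phi(X\cup X')=\phi(X)\phi(X')$ if $X$ is farther than $10\varrho_k$ from $X'$.
3. **Size.** We have $\|\phi(X)\|\le\epsilon_k^{|X|}$ and $\|\Phi(\Omega)\|\le M_k\epsilon_k^{|\Omega|}$.

The *value* of the expansion is $\sum_\Omega[\Phi(\Omega)]$. The constants are

$$\epsilon_0=q_0^{-2},\qquad\epsilon_{k+1}=R_k^9\epsilon_k^2,\qquad M_k=\exp\Big(L\sum_{j<k}R_j^{-1}\Big)\le e^L .$$

Since $2^{-k}\log_2\epsilon_k=-2\kappa+9\sum_{j<k}2^{-j-1}\log_2R_j$, for large $\kappa$ we have

$$q_k^{-2}\le\epsilon_k\le q_k^{-1}\le R_k^{-5}.\tag{C1}$$

To obtain an expansion of level $0$, we use the following basis of tensors. Each basis element fixes all the control indices on the four legs, routes the qubits as $A_0$ does, and applies a Pauli string to them. Let $|E|$ be the sum of the absolute values of the coefficients of $E$ in this basis, and put $\epsilon=\epsilon_0/4$.

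For $A=A_0+E$, let $\Phi(\Omega)$ describe the network with $E$ on $\Omega$ and $A_0$ elsewhere, and define $\phi(X)$ in the same way. Fix a basis element at each site of $\Omega$. Every horizontal control index is then determined, either by one of these elements or by the previous row.

The ideal weights change only at sites in the same row within distance two of $\Omega$. Each such site either has a prescribed output or applies $\mathsf R_0$ to altered inputs. There may also be extra tests and Pauli strings. This is an insertion of norm at most one. Hence $T(A)^t$ is the value of an expansion of level $0$ whenever $|E|<\epsilon_0$.

### 2. One step

**Lemma C1.** Suppose that $L\ge100R_k$. From an expansion of level $k$ one can construct an expansion of level $k+1$ whose value is $e^{\bar\lambda_kLt}$ times the original value. The number $\bar\lambda_k$ is independent of $t$. The construction preserves holomorphic dependence on $A$. If all bulk insertions with $X\ne\emptyset$ vanish, this remains true and $\bar\lambda_k=0$.

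*Proof.* Write $R=R_k$. We describe three operations on $\Phi$. The same operations, with $\partial$ omitted, are applied to the bulk insertions.

*Adding counterterms.* Apply Lemma B2 to $\phi(\{z\})$. The numbers $w_s$ do not depend on $z$. Put $\lambda_s=\ln(1-w_s)$, and let $\bar\lambda_k$ be its mean over $\Gamma$. Identify $\Gamma$ with a rectangle of displacements, and define

$$1+\mu_z=\exp\Big(\bar\lambda_k+\sum_{e\in\Gamma}(\lambda_e-\bar\lambda_k)\,\mathbf 1[s(z-e)=0]\Big).$$

Terms with $z-e$ within distance $R$ of $\partial$ are omitted. In the sum of the exponents over $z$, each indicator has total coefficient zero. For every history, valid or not, we therefore have

$$\prod_{z\in\Lambda}(1+\mu_z)=e^{\bar\lambda_kLt}.$$

Also $|\mu_z|\le12R^2\epsilon_k$. The insertions

$$\Phi_1(\Omega)=\sum_{\Omega'\cup\Omega''=\Omega}\Phi(\Omega')\prod_{z\in\Omega''}\mu_z$$

thus have the required total value. They satisfy the three properties with $R$ in place of $\varrho_k$, and with $\bar\epsilon=20R^2\epsilon_k$ in place of $\epsilon_k$.

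*Cancelling isolated points.* Call $z\in\Omega$ *isolated* if it is farther than $10R$ from $\partial$ and from the rest of $\Omega$. It then contributes the separate factor $\phi+\mu_z+\phi\mu_z$, where $\phi=\phi(\{z\})$.

On a history that is valid around $z$, we have $\mu_z=-w_{s(z)}$ if $s(z)\ne*$, and $\mu_z=e^{\bar\lambda_k}-1$ otherwise. Lemma B2 then gives

$$\phi+\mu_z+\phi\mu_z\simeq\phi'+(e^{\bar\lambda_k}-1)\mathbf 1[s(z)=*]+\phi\mu_z .$$

By Lemmas B1 and B2 and Eq. (C1), the right side has norm at most $(3\kappa_k+4+12R^2)\epsilon_k^2\le\bar\epsilon^2$. Make this replacement at each isolated point in turn. The resulting insertions $\Phi_2(\Omega)$ have unchanged values and the same support and factorization properties. They obey

$$\|\Phi_2(\Omega)\|\le M_k\,\bar\epsilon^{\,|\Omega|+i(\Omega)},$$

where $i(\Omega)$ is the number of isolated points.

*Thinning.* Consider the subsets $\Omega'\subset\Omega$ such that every point of $\Omega$ lies within distance $10R$ of $\Omega'\cup\partial$. Let $\Pr(\Omega'|\Omega)$ be the uniform distribution on those of smallest size, and set

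$$\Phi_3(\Omega')=\sum_\Omega\Pr(\Omega'|\Omega)\,\Phi_2(\Omega).$$

The total value is unchanged, and the bulk insertions remain translation covariant. The supports now have range $11R=\varrho_{k+1}$. Both $\Pr$ and $\Phi_2$ factorize over parts separated by more than $10R$. So $\Phi_3$ factorizes over parts separated by more than $30R$.

Join points of $\Omega$ at distance at most $10R$. A component with at least two points needs at most half of them in $\Omega'$, as one sees by two-coloring a spanning tree. A single point near $\partial$ needs none. Hence $2|\Omega'|\le|\Omega|+i(\Omega)$.

Put $\gamma=(21R)^{-2}$, so that $\bar\epsilon\le\gamma$ by Eq. (C1). Then

$$\bar\epsilon^{\,|\Omega|+i(\Omega)}\le(\bar\epsilon/\gamma)^{2|\Omega'|}\gamma^{|\Omega|}.$$

For fixed $\Omega'$, the set $\Omega$ lies in a region of at most $|\Omega'|/\gamma+20RL$ sites. Summing over the subsets of that region gives

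$$\|\Phi_3(\Omega')\|\le M_k\,e^{L/R}\big(e\,\bar\epsilon^2/\gamma^2\big)^{|\Omega'|}\le M_{k+1}\epsilon_{k+1}^{|\Omega'|}.$$

The bulk estimate is the same without the prefactor. All operations are holomorphic, because Lemma B2 is linear in $\phi$. If the nonempty bulk insertions vanish, then so do $w_s$, $\bar\lambda_k$ and $\mu_z$. ∎

### 3. Proof of Proposition 4

Apply Lemma C1 for every $k$ with $100R_k\le L$, and let $K$ be the number of steps. Put $F=-L\sum_{k<K}\bar\lambda_k$. This function is holomorphic on $|A-A_0|<4\epsilon$, is independent of $t$, and vanishes at $A_0$.

The operator $e^{-tF}T^t$ is the value of an expansion of level $K$. By Eq. (B1),

$$\|e^{-tF}T^t\|_*\le M_K(1+\epsilon_K)^{Lt}\le e^{L+L\epsilon_Kt}.$$

With the constants of the construction now fixed, $\ln R_k$ grows at most quadratically in $k$. Hence $K\ge c'\sqrt{\ln L}$ for some $c'>0$ and all large $L$. Equation (C1) gives $\epsilon_K\le2^{-2^K}$. Therefore $L\epsilon_K\le t_L^{-3}$ for any $c<c'\ln2$ and all large $L$, which is Eq. (3). ∎

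## References

[1] Y.-C. Wang, E. Altman, and S. J. Garratt, *Stability of quantum chaos against weak non-unitarity*, arXiv:2512.02934.

[2] Y.-C. Wang, S. J. Garratt, and E. Altman, *Entanglement transitions in translation-invariant tensor networks*, arXiv:2605.04026.

[3] M. J. Gullans and D. A. Huse, Phys. Rev. X **10**, 041020 (2020).

[4] S. Choi, Y. Bao, X.-L. Qi, and E. Altman, Phys. Rev. Lett. **125**, 030505 (2020).

[5] R. Vasseur, A. C. Potter, Y.-Z. You, and A. W. W. Ludwig, Phys. Rev. B **100**, 134203 (2019).

[6] M. Ippoliti, T. Rakovszky, and V. Khemani, Phys. Rev. X **12**, 011045 (2022); T.-C. Lu and T. Grover, PRX Quantum **2**, 040319 (2021).

[7] S. Gopalakrishnan and M. J. Gullans, Phys. Rev. Lett. **126**, 170503 (2021).

[8] P. Gács, J. Stat. Phys. **103**, 45 (2001).

[9] B. Durand, A. Romashchenko, and A. Shen, *Fixed-point tile sets and their applications*, J. Comput. Syst. Sci. **78**, 731 (2012), arXiv:0910.2415.

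[10] G. Dünnweber, G. Styliaris, and R. Trivedi, *Quantum memory and autonomous computation in two dimensions*, arXiv:2601.20818.

[11] C. Gidney and T. Bergamaschi, *A constant rate quantum computer on a line*, arXiv:2502.16132.

[12] P. Aliferis, D. Gottesman, and J. Preskill, Quantum Inf. Comput. **6**, 97 (2006); E. Knill, arXiv:quant-ph/0402171.

[13] K. Gawędzki, R. Kotecký, and A. Kupiainen, J. Stat. Phys. **47**, 701 (1987).

[14] A. Shamir, Commun. ACM **22**, 612 (1979); M. Ben-Or, S. Goldwasser, and A. Wigderson, Proc. STOC (1988); R. Gennaro, M. O. Rabin, and T. Rabin, Proc. PODC (1998).

[15] Y. Ishai, A. Sahai, and D. Wagner, Proc. CRYPTO (2003).

[16] D. Beaver and J. Feigenbaum, Proc. STACS (1990).

[17] A. Ambainis and A. Smith, Proc. RANDOM (2004); N. Alon, O. Goldreich, J. Håstad, and R. Peralta, Random Struct. Algorithms **3**, 289 (1992).

[18] M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).

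[19] E. Vesentini, Boll. Un. Mat. Ital. (4) **1**, 427 (1968).

[20] T. Yamamoto, J. Math. Soc. Japan **19**, 173 (1967).

[21] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland, 2001).

[22] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[23] D. Wiedemann, Fibonacci Quart. **26**, 290 (1988).
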